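# DIRECT ESTIMATES OF THE MODE FROM FIRST DIFFERENCES

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Grenander's first estimate of the mode averages the midpoints of the gaps in an ordered sample, weighting each by its length to the power $-p$. It is inconsistent for real $p>1$. We show that the same formula with $p=it$, $t\to\infty$, is consistent precisely when $ne^{-\pi t}\to\infty$, for smooth unimodal densities with a nondegenerate peak and regular tails. We then admit any weights determined by the length of the gap and the unordered set of all lengths. No nonnegative weights are consistent for all such densities. With signed weights, the best uniform error over sufficiently large bounded classes of unimodal densities with a nondegenerate peak and $r\ge2$ derivatives has exact order $(\log n)^{1-r}$.

**1. Introduction.** Let $x_1<\dots<x_n$ be an ordered sample from a density $f$ with mode $M$. Put $d_\nu=x_{\nu+1}-x_\nu$ and $\bar x_\nu=(x_\nu+x_{\nu+1})/2$. Grenander [5] proposed

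$$M_p^*=\sum_{\nu=1}^{n-1}\bar x_\nu d_\nu^{-p}\Big/\sum_{\nu=1}^{n-1}d_\nu^{-p}$$

as an estimate of $M_{p+1}=\int xf^{p+1}/\int f^{p+1}$, which approaches $M$ as $p$ grows. He found that $M_p^*$ has a nondegenerate limit law when $p>1$, and replaced the first differences by $k$th differences with $k>p$.

Later work has mostly kept this replacement. Hall [7] proved asymptotic normality for fixed $k>2p$. In [6] he let $p$ and $k$ grow, with $p^2/k\to0$, and estimated the mode itself at the rate $n^{-2/7}$; see also the survey [2]. Bayramoglu [1] considered the midpoint of the shortest first difference, which is again inconsistent.

Was it necessary to give up first differences? To make the question precise, call

$$T=\sum_{\nu=1}^{n-1}w_\nu\bar x_\nu,\qquad \sum w_\nu=1,$$

a *first-difference estimate* if $w_\nu$ is a real measurable function of $d_\nu$ and the unordered set $\{d_1,\dots,d_{n-1}\}$. The function may depend on $n$. The weights thus know nothing about which gaps are neighbors. Examples are $M_p^*$ for real $p$, the estimate of [1] just mentioned, and the real part of $M_p^*$ for complex $p$.

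It turns out that first differences suffice, but only if the weights are allowed to cancel. In Section 2 we send $p$ to infinity along the imaginary axis. All weights then have the same modulus, and the mode is selected by stationary phase. Under the regularity conditions (i)–(iii) below, $M^*_{it}$ is consistent for $t\to\infty$ if and only if $ne^{-\pi t}\to\infty$.

In Section 3 we show that no weights with $\sum|w_\nu|$ bounded are consistent for all regular densities. We also show that no first-difference estimate has error of smaller order than $(\log n)^{1-r}$ uniformly over the smoothness class $\mathcal C_r(H)$ defined there, for integer $r\ge2$ and large $H$. Section 4 attains this order. Unrestricted estimates achieve $n^{-(r-1)/(2r+1)}$ [12], so these results measure what is lost by weighting gaps one at a time. They do not recommend doing so in practice.

The approximation of gaps by exponential variables is classical [11]. The contest in Section 2 between an exponentially small mean and the noise is analogous to that in the random energy model at complex temperature [3]. The preliminary step of Section 4 is an endpoint problem for a mixing distribution, related to that of [4]. I have not found complex exponents or signed weights considered for Grenander's estimates.

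**2. An imaginary exponent.** We call $f$ *regular* if

(i) $f$ is positive and three times continuously differentiable, $f'$ vanishes only at $M$, and $f''(M)<0$;

(ii) $\int|x|^3f(x)\,dx<\infty$;

(iii) $\rho=f/f'$ and its first two derivatives are $O(|x|)$ as $x\to\pm\infty$.

The normal, logistic and Gumbel densities are regular. Our estimates commute with translations, so we take $M=0$ in the derivations. The letters $c,C$ denote positive constants that may change from line to line.

We first compare the gaps with exponential variables. For this step assume only that $f$ is positive, continuous and unimodal, with $f\le H$ and $\int|x|^3f\le H$. Let $F$ be the distribution function and $\lambda=f/(1-F)$. With $x_0=-\infty$, the variables

$$\xi_\nu=(n-\nu)\int_{x_\nu}^{x_{\nu+1}}\lambda(x)\,dx,\qquad 0\le\nu<n,$$

are independent and standard exponential. Define $\epsilon_\nu$ by $e^{\epsilon_\nu}=(1-\nu/n)/(1-F(x_\nu))$. Let $\tau_\nu$ be the total variation distance between the law of $nd_\nu$ given $\mathcal F_\nu=\sigma(x_1,\dots,x_\nu)$ and the exponential law with rate $f(x_\nu)e^{\epsilon_\nu}$.

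Let $\omega_\nu$ be the oscillation of $\log\lambda$ on $[x_\nu,x_{\nu+1}]$. At the observed gap, the logarithm of the ratio of the two densities is

$$\log\frac{\lambda(x_{\nu+1})}{\lambda(x_\nu)}+(n-\nu)\lambda(x_\nu)d_\nu-\xi_\nu\le\omega_\nu+(e^{\omega_\nu}-1)\xi_\nu .$$

The total variation distance is at most the expectation of the positive part of this logarithm, truncated at 1. Hence $\tau_\nu\le E[\omega_\nu(1+2\xi_\nu)\mid\mathcal F_\nu]$. By unimodality,

$$\sum\omega_\nu\le\log\frac H{f(x_1)}+\log\frac H{f(x_n)}+\log\frac1{1-F(x_n)}.$$

Each term on the right, and also $\max\xi_\nu$, is at most the maximum of $n$ identically distributed variables with a bounded exponential moment. (Note that $\int f^{1/2}\le C$ by Schwarz's inequality.) Their $L^3$ norms are therefore $O(\log n)$, while that of $\max|x_\nu|$ is $O(n^{1/3})$.

Further, $\epsilon_\nu=\log(1-\nu/n)+\sum_{j<\nu}\xi_j/(n-j)$, so $E\epsilon_\nu^2\le2/(n-\nu)$ and $\sum E|\epsilon_\nu|^{3/2}\le Cn^{1/4}$. Two applications of Hölder's inequality now give

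LEMMA 1. *Under the assumptions just made, with $C$ depending only on $H$,*

$$E\sum(1+|x_\nu|)\tau_\nu\le Cn^{1/3}\log^2n,\qquad E\sum(1+|x_\nu|)|\epsilon_\nu|\le Cn^{1/2}.$$

From now on in this section $f$ is regular and $t=t_n\to\infty$. We need the integrals $I_j=\int x^jf^q\,dx$ for $j=0,1$, where $q=1+it$.

Suppose that $a$ is continuously differentiable off the origin, that $a=O(1)$ and $a'=O(1/|x|)$ near the origin, and that $a$ and $a'$ are $O(x^2)$ at infinity. Then $a\rho=O(1/|x|)$ and $(a\rho)'=O(x^{-2})$ near the origin, and both are $O(|x|^3)$ at infinity. Since $f^q=\rho\,(f^q)'/q$, partial integration gives

$$\Big|\int_{|x|>\delta}af^q\,dx\Big|\le \frac C{t\delta},\qquad 0<\delta\le1. \tag{1}$$

There are no boundary terms at infinity, by (ii) and the monotonicity of the tails.

Take $a=1$ and $\delta=Rt^{-1/2}$. We have

$$t^{1/2}f(0)^{-q}\int_{-\delta}^{\delta}f^q\,dx\to\int_{-R}^R\exp\Big\{\frac{if''(0)y^2}{2f(0)}\Big\}dy,$$

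and letting $R\to\infty$ evaluates $I_0$ by Fresnel's integral.

Next, $I_1=-q^{-1}\int(x\rho)'f^q$. Near the origin $x\rho=f/b$, where $b(x)=\int_0^1f''(sx)\,ds$ is nonzero and continuously differentiable, and $b''=(f'''-2b')/x$. So (1) applies to $a=(x\rho)'$. With $\delta=t^{-1/2}$ it gives $I_1=O(t^{-3/2})$. We have obtained

LEMMA 2. *For regular $f$, as $t\to\infty$,*

$$|I_0|^2\sim\frac{2\pi f(M)^3}{t\,|f''(M)|},\qquad M_{1+it}=M+O(1/t).$$

Now put $\zeta_\nu=(nd_\nu)^{-it}$, and let $a(x)=a_0+a_1x$ with complex coefficients. Replacing $\bar x_\nu$ by $x_\nu$ changes $\sum a(\bar x_\nu)\zeta_\nu$ by $O(x_n-x_1)=O_P(n^{1/3})$. By the definition of $\tau_\nu$,

$$E[\zeta_\nu\mid\mathcal F_\nu]=\Gamma(1-it)f(x_\nu)^{it}e^{it\epsilon_\nu}+O(\tau_\nu), \tag{2}$$

uniformly in $t$. Recall that $|\Gamma(1-it)|^2=\pi t/\sinh\pi t$, so that $t\,\Gamma(1-it)\to0$. Apart from one missing term, $\sum a(x_\nu)f(x_\nu)^{it}$ is a sum over the original independent observations. Since $|e^{it\epsilon_\nu}-1|\le t|\epsilon_\nu|$, Lemma 1 yields

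$$\sum a(x_\nu)E[\zeta_\nu\mid\mathcal F_\nu]=n\Gamma(1-it)(a_0I_0+a_1I_1)+o_P(n^{1/2}).$$

What remains is a sum of martingale differences,

$$\eta_\nu=n^{-1/2}a(x_\nu)\{\zeta_\nu-E[\zeta_\nu\mid\mathcal F_\nu]\}.$$

These have the predictable bounds $2n^{-1/2}|a(x_\nu)|$, whose maximum tends to zero in probability. The conditional Lindeberg condition therefore holds. Using $|\zeta_\nu|=1$, Lemma 1, and (2) for both $t$ and $2t$, we get, in probability,

$$\sum E[|\eta_\nu|^2\mid\mathcal F_\nu]\to\int|a|^2f,\qquad \sum E[\eta_\nu^2\mid\mathcal F_\nu]\to0.$$

By the martingale central limit theorem [8, Corollary 3.1], $\operatorname{Re}\sum\eta_\nu$ is asymptotically normal with mean 0 and variance $\frac12\int|a|^2f$.

Let $\mu,\sigma^2$ be the mean and variance of $f$. Let $Z_1,Z_2$ be independent circular complex normal variables with $E|Z_j|^2=1$. Since $a_0,a_1$ were arbitrary,

$$n^{-1/2}\Big(\sum\zeta_\nu-n\Gamma(1-it)I_0,\ \sum\bar x_\nu\zeta_\nu-n\Gamma(1-it)I_1\Big)\to(Z_1,\ \mu Z_1+\sigma Z_2)$$

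in distribution. The limit is invariant under multiplication by a number of modulus one. We may therefore rotate both sums so that $\Gamma(1-it)I_0$ becomes positive. By Lemma 2, $n^{1/2}|\Gamma(1-it)I_0|$ is asymptotic to

$$\gamma_n=2\pi f(M)^{3/2}|f''(M)|^{-1/2}\,n^{1/2}e^{-\pi t/2};$$

the powers of $t$ cancel. Taking the ratio of the two sums proves

THEOREM 1. *Let $f$ be regular and $t=t_n\to\infty$. If $\gamma_n\to\infty$, then, in distribution,*

$$\gamma_n(M_{it}^*-M_{1+it})\to\{\sigma^2+(\mu-M)^2\}^{1/2}Z_1 .$$

*If $\gamma_n\to\gamma<\infty$, then, in distribution,*

$$M_{it}^*\to\frac{\gamma M+\mu Z_1+\sigma Z_2}{\gamma+Z_1}.$$

*Consequently $M_{it}^*$, and likewise its real part, is consistent for $M$ if and only if $ne^{-\pi t}\to\infty$.*

The last assertion follows by passing to subsequences. With $t=c\log n$ and $0<c<1/\pi$, the error is $O_P(1/\log n)$. For $c>1/\pi$ the estimate forgets the mode: its real part tends in law to $\mu+\sigma t_2/\sqrt2$, where $t_2$ is Student's variable with two degrees of freedom.

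**3. An obstruction.** For an integer $r\ge2$, let $\mathcal C_r(H)$ consist of the positive, $r$ times continuously differentiable densities whose derivative vanishes only at $M$ and which satisfy

$$|f^{(j)}|\le H\ \ (0\le j\le r),\qquad f''(x)\le-1/H\ \ (|x-M|\le1/H),\qquad\int|x-M|^3f\le H.$$

We shall compare two densities with different modes by arranging one set of gaps in two ways. For this we need a model in which the positions are independent given the lengths.

Let $g$ be a density on $I=[-1,1]$, with $g,1/g,g',g''$ bounded by a fixed constant. Take $Y_1,\dots,Y_m$ independent with density $g$, and independent standard exponentials $\xi_j$. Put

$$u_j=\xi_j/g(Y_j),\qquad S=\sum u_j,\qquad\delta_j=2u_j/S.$$

Lay pieces of lengths $\delta_j$ end to end across $I$, in the order of the $Y_j$. The midpoint of piece $j$ is

$$\bar y_j=\tfrac12\sum_l\delta_l\operatorname{sgn}(Y_j-Y_l),\qquad\text{so that}\qquad\sum\delta_j\bar y_j=0. \tag{3}$$

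Let $Q$ be the law of the $m-1$ division points, and $P$ that of an ordered sample of size $m-1$ from $g$.

To compare them, relabel temporarily so that the $Y_j$ increase. Put $S_j=u_1+\dots+u_j$. The right end of piece $j$ is $y_j=2S_j/S-1$. Given the $Y$'s, $S_j-\sum_{l\le j}1/g(Y_l)$ is a martingale. Also $|\sum_{l\le j}1/g(Y_l)-m(Y_j+1)|$ is at most $Cm$ times the Kolmogorov distance between the empirical and true distributions of the $Y$'s, because $1/g$ has bounded variation. Hence

$$E\max_j|S_j-m(Y_j+1)|^2\le Cm. \tag{4}$$

Since $S=2m+O_P(m^{1/2})$ and $\max u_j=O_P(\log m)$, both $\max|y_j-Y_j|$ and $\max|\bar y_j-Y_j|$ are $O_P(m^{-1/2})$.

Given the $Y$'s, the division points have density

$$2(m-1)!\prod_{j\le m}g(Y_j)\Big/\Big(\sum_{j\le m}g(Y_j)\delta_j\Big)^m,$$

whereas $P$ has density $(m-1)!\prod_{j<m}g(y_j)$. With $1+e_j=g(y_j)/g(Y_j)$, the logarithm of their ratio is

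$$\Lambda=-\sum\log(1+e_j)-m\log\sum g(Y_j)\delta_j+O(1).$$

The numbers $g(Y_j)\delta_j$ are proportional to the $\xi_j$, so

$$\Big(\sum g(Y_j)\delta_j\Big)\Big(1+\frac{\sum e_j\xi_j}{\sum\xi_j}\Big)=\sum g(y_j)\delta_j=1+O\Big(\sum\delta_j^2\Big)=1+O_P(1/m).$$

As $\max|e_j|=O_P(m^{-1/2})$, it follows that

$$\Lambda=\sum e_j(\xi_j-1)+O_P(1)=\sum\frac{g'(Y_j)}{g(Y_j)}(y_j-Y_j)(\xi_j-1)+O_P(1).$$

Insert

$$S(y_j-Y_j)=2\{S_{j-1}-m(Y_j+1)\}+2u_j-(Y_j+1)(S-2m).$$

The first term produces a martingale, which is $O_P(m)$ by (4). The second produces $O_P(m)$ directly, and the third a product of two factors that are $O_P(m^{1/2})$. Thus $\Lambda=O_P(1)$. Since $Q(E)\le\Pr(\Lambda>K)+e^KP(E)$ for every event $E$, we have

LEMMA 3. *Uniformly in $g$ as above, $\max|\bar y_j-Y_j|=O_P(m^{-1/2})$, and events whose $P$-probability tends to zero have $Q$-probability tending to zero.*

We next construct the two densities. Let $f_0$ be standard normal, and let $N$ be a positive integer. Following a standard construction [9, Chapter 1], let $\chi$ be the convolution of

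- the indicator of $[-\frac18,\frac18]$,
- a fixed smooth even density on $[-\frac1{32},\frac1{32}]$, and
- $N$ uniform densities on $[-\frac1{32N},\frac1{32N}]$.

Then $\chi$ is even, $\chi(0)=1$, and $\chi$ vanishes outside $[-\frac14,\frac14]$. Each fixed derivative of $\chi$ is bounded independently of $N$, and $|\chi^{(j)}|\le(32N)^j$ for $j\le N$.

Put $K=360N$ and $\Delta=\varepsilon K^{1-r}$, where $\varepsilon>0$ is small and depends only on $r$. Define

$$\psi(x)=\Delta\,\chi(x)\,\frac{\sin2Kx-\sin Kx}{Kx},\qquad f_1(x+\psi(x))=f_0(x).$$

For $j\le r$ we have $|\psi^{(j)}(x)|\le C\varepsilon K^{j+1-r}/(1+K|x|)$. Hence $\psi,\dots,\psi^{(r-1)}$ and $x\psi^{(r)}$ are $O(\varepsilon)$, and $x+\psi(x)$ is a diffeomorphism. Moreover,

$$f_1^{(j)}(x+\psi(x))=\Big(\frac1{1+\psi'}\frac d{dx}\Big)^jf_0(x)=f_0^{(j)}(x)+O(\varepsilon),\qquad j\le r,$$

because $\psi^{(r)}$ occurs only multiplied by $f_0'(x)=O(x)$. As $\psi'$ is odd, $\int_I\phi(f_1)=\int_I\phi(f_0)(1+\psi')=\int_I\phi(f_0)$ for every bounded measurable $\phi$. In particular $f_1$ is a density. It is regular and has mode $\psi(0)=\Delta$.

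Let $g_\alpha$, $\alpha=0,1$, be the normalized restriction of $f_\alpha$ to $I$. In the model with $g=g_\alpha$, a pair $(Y_j,u_j)$ has density $g_\alpha(y)^2e^{-ug_\alpha(y)}$. The law of $u_j$ is therefore the same for both values of $\alpha$. Write $\mu_\alpha(u)=E[Y_j\mid u_j=u]$ and $\Phi_u=g_0^2e^{-ug_0}$. By symmetry $\mu_0=0$, and

$$\mu_1(u)\int_I\Phi_u=\int_I(x+\psi)(1+\psi')\Phi_u=-\frac\Delta K\int(\sin2Kx-\sin Kx)\,\chi\,\Phi_u'. \tag{5}$$

For complex $|z|\le\frac12$ we have $\operatorname{Re}e^{-z^2/2}\ge2-e^{1/8}>e^{-2/9}$. The analytic continuation of $\Phi_u$ is thus bounded on this disc by $Ce^{-ug_0(2/3)}\le C\int_I\Phi_u$. Cauchy's inequalities on discs of radius $\frac14$ and Leibniz's rule give

$$|(\chi\Phi_u')^{(N)}|\le CN(36N)^N\int_I\Phi_u.$$

Integrating (5) by parts $N$ times completes the proof of

LEMMA 4. *The densities $f_0,f_1$ are regular, agree outside $[-\frac14,\frac14]$, and have modes $0$ and $\Delta=\varepsilon(360N)^{1-r}$. They belong to $\mathcal C_r(H)$ for all $H\ge H_r$, where $H_r$ does not depend on $N$. They give $u_j$ the same law, and $|\mu_1(u)|\le C\Delta10^{-N}$ for all $u\ge0$, with $C$ independent of $N$.*

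Return now to a sample of size $n$ from $f_\alpha$. Let $\mathcal G$ consist of the observations outside $I$, the number $m+1$ of those in $I$, and the extreme ones $x',x''$ among the latter. The two laws of $\mathcal G$ agree on the event $x'<-\frac14$, $x''>\frac14$, whose probability tends to one. The ratio $m/n$ has a positive limit in probability, and $\ell=(x''-x')/2=1+O_P(1/n)$.

Given $\mathcal G$, map $[x',x'']$ affinely onto $I$. The other $m-1$ observations in $I$ become a sample from a density $g_\alpha(1+O_P(1/n))$. Its joint law is within squared Hellinger distance $O_P(1/n)$ of that of a sample from $g_\alpha$. By Lemma 3 we may replace these observations by the division points of the model: statements about $T$ that hold with probability tending to one remain true.

Construct both models with the same $\mathcal G$ and the same $u_1,\dots,u_m$, drawing the positions $Y_j^\alpha$ from their conditional laws. The two resulting samples have exactly the same set of gaps. Any first-difference estimate thus takes the values

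$$T^\alpha=b+\ell\sum_{j=1}^mw_j\bar y_j^\alpha,\qquad\alpha=0,1, \tag{6}$$

where $b$, $\ell$ and the $w_j$ are measurable with respect to $\mathcal H=\sigma(\mathcal G,u_1,\dots,u_m)$ and do not depend on $\alpha$.

Suppose first that the weights satisfy $\sum|w_\nu|\le L$. Fix $N$ so large that $L|\mu_1|\le\Delta/2$. By Lemma 3, $T^1-T^0$ differs by $o_P(1)$ from $\ell\sum w_j(Y_j^1-Y_j^0)$. This variable is bounded and has expectation at most $\Delta/2$. It cannot tend to $\Delta$ in probability, which proves

THEOREM 2. *For every $L\ge1$ there is a regular density $f_1$ such that no first-difference estimate with $\sum|w_\nu|\le L$ is consistent for the mode at both $f_1$ and the standard normal density. In particular, no nonnegative weights are consistent for all regular densities.*

Now allow arbitrary weights and take $N=\lceil\log n\rceil$, so that $|\mu_1|\le Cn^{-2}$. Suppose that, along some sequence of $n$, the error exceeds $\rho_n=o(\Delta)$ with probability tending to zero under both densities. We shall derive a contradiction.

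Let $J=\{j:u_j\le1\}$. By (3), we may replace $w_j$ in (6) by $v_j=w_j-\beta\delta_j$, and we choose $\beta$ so that $\sum_Jv_j\delta_j=0$. Put $\|v\|^2=\sum v_j^2$ and write

$$\sum v_j\bar y_j^\alpha=\sum v_j(\bar y_j^\alpha-Y_j^\alpha)+\sum v_j\{Y_j^\alpha-\mu_\alpha(u_j)\}+\sum v_j\mu_\alpha(u_j).$$

The first and last sums are $O_P(\|v\|)$ by Schwarz's inequality and Lemmas 3 and 4. Given $\mathcal H$, the middle one has mean zero and variance at most $\|v\|^2$. Thus $T^1-T^0=O_P(\|v\|)$. But $T^1-T^0$ is within $2\rho_n$ of $\Delta$ with probability tending to one. Hence

$$\|v\|/\rho_n\to\infty\quad\text{in probability.} \tag{7}$$

It remains to show that weights of this size make $T^0$ fluctuate. Drop the superscript $0$ and condition on $\mathcal H$. By the law of large numbers we may assume

$$\sum_J\delta_j\ge c,\qquad\sum_J\delta_j^2\ge c/m,\qquad\sum_j(1+u_j)\delta_j^2\le C/m.$$

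The $Y_j$ are now independent and symmetric, with densities proportional to $\Phi_{u_j}$. These densities are at least $c$ for $j\in J$. They are at most $C(1+u_j)$ for every $j$, since $g_0$ is Lipschitz. Also $\Pr(|Y_j|\ge\frac12)\ge c$ for every $j$, since $e^{-ug_0(y)}$ increases with $|y|$.

The variable $U=\sum v_j\bar y_j$ has mean zero. Put $s_l(y)=E\operatorname{sgn}(y-Y_l)$, $D=\frac12\sum\delta_ls_l$ and $W=\frac12\sum v_ls_l$. By (3),

$$U_j(y)=E[U\mid Y_j=y]=v_jD(y)-\delta_jW(y).$$

The terms with $l\in J$ show that $|D(y)|\ge c|y|$, so $ED(Y_j)^2\ge c$. Let $V=EU^2$. Bessel's inequality and the choice of $\beta$ give

$$V\ge\sum_jEU_j(Y_j)^2\ge c\int_I\sum_JU_j^2\ge\frac cm\int_IW^2.$$

For every $j$ we have

$$cv_j^2\le v_j^2ED(Y_j)^2\le2EU_j(Y_j)^2+C(1+u_j)\delta_j^2\int_IW^2.$$

Summation yields $\|v\|^2\le CV$.

On the other hand, changing $Y_j$ alone changes $U$ by at most $c_j=2|v_j|+\delta_jm^{1/2}\|v\|$, and $\sum c_j^2\le C\|v\|^2$. The bounded differences inequality [10], $\Pr(|U|>s)\le2\exp(-2s^2/\sum c_j^2)$, gives $EU^4\le C\|v\|^4$. Therefore

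$$E(T^0)^2\ge c(b^2+\|v\|^2),\qquad E(T^0)^4\le C(b^2+\|v\|^2)^2.$$

By the Paley–Zygmund inequality, $|T^0|\ge c\|v\|$ with conditional probability at least $c$. Together with (7), this contradicts $\Pr(|T^0|>\rho_n)\to0$. If the following statement were false, a diagonal choice would produce the sequence just excluded.

THEOREM 3. *For each integer $r\ge2$ there is $c>0$ such that, for $H\ge H_r$ and every sequence of first-difference estimates,*

$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal C_r(H)}P_f\{|T-M|>c(\log n)^{1-r}\}\ge c.$$

**4. An estimate of the best order.** The bound of Theorem 3 can be reached by letting the gaps first locate the *height* of the mode. Fix $r\ge2$ and $H$. All bounds below are uniform over $\mathcal C_r(H)$, and again $M=0$.

Let $X$ have density $f$ and put $Z=e^{-f(X)}$. For an entire function $\phi(z)=\sum c_jz^j$ with real coefficients, define

$$A(\phi)=\frac1n\sum_\nu\ \sum_{0\le j<nd_\nu}c_j,\qquad B(\phi)=\frac1n\sum_\nu\bar x_\nu\sum_{0\le j<nd_\nu}c_j.$$

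If $\phi$ is chosen using only values of $A$, then $T=B(\phi)/A(\phi)$ is a first-difference estimate. We use equal weights whenever the construction is undefined.

In the notation of Lemma 1,

$$\Pr(nd_\nu>j\mid\mathcal F_\nu)=e^{-jf(x_\nu)}+O(\tau_\nu+|\epsilon_\nu|),$$

uniformly in $j$. Decompose the sums as in Section 2. The martingale and the sum over independent observations have standard deviations $O(n^{1/2})$, so

$$E|A(z^j)-EZ^j|+E|B(z^j)-EXZ^j|\le Cn^{-1/2},\qquad j\ge0. \tag{8}$$

Choose a smooth even function $\beta$, with $0\le\beta\le1$, equal to 1 near zero and vanishing outside $[-1,1]$. The function

$$\kappa(y)=\int\beta(\omega)\cos(\omega\sqrt y)\,d\omega$$

is entire, and $\kappa(0)>0$. It and its derivatives decrease faster than any power as $y\to+\infty$. Fourier inversion and Dirichlet's integral give

$$\int\kappa(\theta^2)\,d\theta=2\pi,\qquad\int\theta^j\kappa(\theta^2)\,d\theta=0\ \ (j\ge1),\qquad\int\kappa'(\theta^2)\,d\theta=-\gamma, \tag{9}$$

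where $\gamma=\frac\pi2\int|\omega|\beta(\omega)\,d\omega>0$.

Put $N=(\log n)/20$ and $\phi_{l,s}(z)=\kappa(l^2(z-s))$, for $0<l\le N$ and $0\le s\le1$. The Taylor coefficients of all these functions are dominated by those of $2\cosh(N\sqrt{1+z})$, and $4\cosh^2(N\sqrt2)\le4n^{1/6}$. By (8), with probability tending to one,

$$|A(\phi)-E\phi(Z)|+|B(\phi)-EX\phi(Z)|\le n^{-1/4} \tag{10}$$

simultaneously for all $\phi=\phi_{l,s}$ and $\phi=\phi_{l,s}^2$. We work on this event, with $n$ large. Expectations below concern $X$ only.

Let $z_0=e^{-f(0)}$ and $\theta(x)=\operatorname{sgn}(x)(e^{-f(x)}-z_0)^{1/2}$. Near zero $\theta=x\sqrt{q_0}$ and $\theta'=q_1/(2\sqrt{q_0})$, where

$$q_0(x)=\int_0^1(1-s)(e^{-f})''(sx)\,ds,\qquad q_1(x)=\int_0^1(e^{-f})''(sx)\,ds.$$

On a fixed neighborhood of zero these functions are at least $c$ and have $r-2$ bounded derivatives. So on a fixed interval $|\theta|\le\theta_0$, the inverse function $x(\theta)$ has $r-1$ bounded derivatives. On the same interval the density $g$ of $\theta(X)$ lies between $c$ and $C$ and has $r-2$ bounded derivatives.

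Writing $\theta$ for $\theta(X)$, we have

$$\phi_{l,s}(Z)=\kappa(l^2\theta^2+y),\qquad y=l^2(z_0-s).$$

When $y\ge-1$, the region $|\theta|>\theta_0$ contributes less than any power of $1/l$ to the expectations below, because $E|X|\le C$.

We first find $z_0$ roughly. The quantity $E\kappa^2(N^2\theta^2+y)$ is at least $2c_1/N$ at $y=0$, for a suitable $c_1>0$. For $y\ge0$ it is at most $CN^{-1}(1+y)^{-1}+CN^{-2}$. Let $\tilde z$ be the least $s\in[0,1]$ with $A(\phi_{N,s}^2)\ge c_1/N$. By (10), there is a constant $C_1$ such that

$$\tilde z\le z_0\le\tilde z+C_1N^{-2}. \tag{11}$$

For $r=2$ this suffices. Take $\phi=\phi_{N,\tilde z}^2$. Then $A(\phi)\ge c_1/N$, while $|x(\theta)|\le C|\theta|$ gives $|B(\phi)|\le CN^{-2}$. Hence $|T|\le C/N$.

For $r\ge3$, Taylor's formula gives polynomials $P_0,P_1$ with bounded coefficients such that

$$g(\theta)=P_0(\theta)+O(|\theta|^{r-2}),\qquad x(\theta)g(\theta)=P_1(\theta)+O(|\theta|^{r-1}),$$

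where $P_0(0)=g(0)$ and $P_1(0)=0$. Apply (9) at $y=0$ and bound the derivatives with respect to $y$. For $|y|\le1$ this gives

$$lE\kappa(l^2\theta^2+y)=2\pi g(0)-\gamma g(0)y+O(y^2+|y|/l+l^{2-r}), \tag{12}$$

$$lEX\kappa(l^2\theta^2+y)=O(|y|/l+l^{1-r}). \tag{13}$$

Take $l=\eta N$, with a small constant $\eta\le\frac12$. For $s$ in the interval $[\tilde z,\tilde z+C_1N^{-2}]$, (11) gives $|y|\le C_1\eta^2$. By (10) and (12),

$$R(s)=2lA(\phi_{2l,s})-lA(\phi_{l,s})=-3\gamma g(0)y+O(y^2+|y|/l+l^{2-r}).$$

Let $\hat z$ be the least minimizer of $|R|$ on this interval. The interval contains $z_0$, so $|R(\hat z)|\le|R(z_0)|=O(l^{2-r})$. If $\eta$ is small enough, the terms $y^2$ and $|y|/l$ are absorbed by the linear term. The value of $y$ at $\hat z$ is then $O(l^{2-r})$.

Finally take $\phi=\phi_{l,\hat z}$. Formulas (10), (12) and (13) give $lA(\phi)\ge c$ and $lB(\phi)=O(l^{1-r})$. This establishes

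THEOREM 4. *For each integer $r\ge2$ and each $H$, there are first-difference estimates $T$ and a constant $C$, both depending on $r$ and $H$, such that*

$$\sup_{f\in\mathcal C_r(H)}P_f\{|T-M|>C(\log n)^{1-r}\}\to0.$$

*For $H\ge H_r$, the best uniform error of first-difference estimates over $\mathcal C_r(H)$ therefore has exact order $(\log n)^{1-r}$.*

The estimate of Theorem 4 uses the constants of the class, whereas $M_{it}^*$ does not. I have not determined whether the real part of $M^*_{it}$ attains the order $(\log n)^{1-r}$ uniformly on any of these classes.
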